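# Tight Approximation Algorithms for Cascading Prediction Models with Shared Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Streeter (2018) gave a greedy 4-approximation for building a minimum-cost cascade of prediction models, under an assumption that permits only limited sharing of computation. We determine the best possible ratio when shared computation branches. If it forms a forest of Strahler number $k$, or an acyclic graph of depth $k$, we obtain a ratio below $4/\rho_k$, where $\rho_1=1$ and $\rho_{k+1}=1-e^{-\rho_k}$. For every $k$, achieving any smaller constant is NP-hard. In the original setting with $n$ examples, we improve the guarantee from 4 to $4/(1+\pi^2/(\ln n+3)^2)$, and show that its second-order term is exact for the greedy algorithm.

## 1 Introduction

A cascade saves work by letting cheap models answer the examples they can. It saves more when its models share work, as when several prediction heads read the features of one backbone network. Sharing also makes the cascade harder to design, because a backbone may be worth evaluating even though no single head justifies its cost.

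Streeter (2018, Theorem 1) proved that repeatedly choosing the model with the most answers per unit cost is a 4-approximation, provided the cost function is *admissible*. This covers unshared models and, after some preprocessing, chains of layers.

The guarantee can fail as soon as computation branches. Suppose a backbone of cost 2 has $n$ free heads, each answering a different example, and each example also has a standalone model of cost 1 that answers only it. The greedy rule never evaluates the backbone. It pays $n(n+1)/2$ in total, whereas $2n$ suffices.

In this work we extend and sharpen that theorem. We measure branching by a parameter $k$ called the *rank*. Chains have rank 1, and any collection of backbones with heads attached at arbitrary layers has rank at most 2. Define

$$\rho_1=1,\qquad \rho_{k+1}=1-e^{-\rho_k},\qquad \lambda_n=\frac{4}{1+\pi^2/(\ln n+3)^2}<4 .$$

We prove three results.

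1. A greedy algorithm that adds several models at a time has ratio $\lambda_n/\rho_k$ (Theorem 1). The case $k=1$ includes Streeter's algorithm under his hypotheses, with a strictly smaller bound.
2. For every $k$ and $\epsilon>0$, achieving ratio $4/\rho_k-\epsilon$ is NP-hard (Theorem 2).
3. Without sharing, the worst-case ratio of the greedy algorithm is $4-(4\pi^2+o(1))/\ln^2 n$ (Theorem 3).

The first two results give the following thresholds.

| Rank $k$ | 1 | 2 | 3 | 4 | large |
|---|---|---|---|---|---|
| $4/\rho_k$ | 4 | $4e/(e-1)\approx 6.33$ | $\approx 8.54$ | $\approx 10.69$ | $2k+O(\log k)$ |

The last entry follows from $0\le 1/\rho_{k+1}-1/\rho_k-1/2=O(\rho_k)$.

## 2 Abstaining models

We use Streeter's framework. An *abstaining model* $m$ maps an example to a prediction or to $\bot$. It *answers* the examples on which it does not return $\bot$. We write $\mathcal A(m,X)$ for the examples of $X$ that it answers, and extend this notation to collections of models by taking unions. The validation set $R$ contains $n$ labeled examples.

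A *cascade* $S=m_{1:r}$ evaluates its models in order until one answers. Evaluating $m$ after the models in $S$ costs $c(m,S)\ge0$. Put

$$c_\Sigma(S)=\sum_{j=1}^r c(m_j,m_{1:j-1}).$$

If $S$ answers all of $R$, let $\tau(x,S)$ be the value of $c_\Sigma$ on the shortest prefix that answers $x$. The objective is $\mathrm T(S)=\sum_{x\in R}\tau(x,S)$.

## 3 Cascade generation algorithm

The algorithm has four components. The first two are Streeter's.

1. An *accuracy constraint* $a(m,X)$ tells whether $m$ is accurate enough on $X$.
2. A *model generator* $g(X,S)$ supplies a finite pool of models, given the unanswered examples and the current cascade.
3. A *forest generator* $f(P,S)$ describes how the models in a pool $P$ share computation (§3.3).
4. A *selector* finds a cost-effective group of models in that forest (§3.4).

### 3.1 The greedy algorithm

Our forests are rooted. Each node $v$ has a weight $w_v\ge0$ and is labeled with a model, and it answers whatever its label answers. A set of nodes is *closed* if it contains all ancestors of its members. A *bundle* is a nonempty closed set within one tree. Define

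$$\operatorname{price}(B,X)=\frac{w(B)}{|\mathcal A(B,X)|},$$

with value $\infty$ if the denominator is zero. A selector has *quality* $\rho$ if it always returns a bundle whose price is at most $1/\rho$ times the minimum.

> **Algorithm 1: BundleCascade**
>
> Start with $S$ empty and $R_1=R$. For $i=1,2,\dots$, while $R_i\neq\emptyset$:
>
> 1. Set $P=g(R_i,S)$.
> 2. Set $F=f(P,S)$. If $F$ answers nothing in $R_i$, return $\bot$.
> 3. Apply the selector to $F$ and $R_i$, obtaining a bundle $B$.
> 4. Run the labels of $B$ in preorder as a cascade on $R_i$. If some stage $m$ handles a nonempty set $X$ for which $a(m,X)$ fails, delete $m$ from $P$ and go to step 2.
> 5. Append these labels to $S$. Set $P_i=P$, $B_i=B$ and $R_{i+1}=R_i\setminus\mathcal A(B,R_i)$.
>
> Return $S$.

There are at most $n$ iterations. Each makes at most one selector call per model in its pool.

### 3.2 Accuracy constraints

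Streeter's two conditions on $a$ still suffice. The constraint is *decomposable* if accuracy on two disjoint sets implies accuracy on their union. Step 4 verifies each stage on the examples it handles, and these sets partition $R$. Thus a decomposable constraint holds for the returned cascade.

The constraint is *satisfiable* if $g$ always supplies a model that never abstains and is accurate on every subset of $R$. Such a model is never deleted, so the algorithm does not return $\bot$.

### 3.3 Cost functions

**Definition 1.** A forest has *rank* at most $k$ if its nodes can be assigned levels in $\{1,\dots,k\}$ so that no child has a higher level than its parent, and each node has at most one child of its own level. The *spine* of $v$ is the path formed by $v$ and its descendants of the same level.

The rank is the Horton–Strahler number. It is computed by giving each node, bottom-up, the least permitted level. It is at most the *height*, meaning the largest number of nodes on a root-to-leaf path. It is also at most $1+\log_2N$ for a forest with $N$ nodes: assign level $1+\lfloor\log_2\ell\rfloor$ to a node whose subtree has $\ell$ leaves.

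**Definition 2.** A *forest generator* returns a forest $f(P,S)$ whose set of labels is $P$, such that appending any bundle $B$ to $S$ in preorder increases $c_\Sigma$ by at most $w(B)$.

The cost function is *$k$-admissible* with respect to a set $M$ of models, via $f$, if the following hold for all $S$ and all $P\supseteq M$:

1. The forest $f(P,S)$ has rank at most $k$.
2. For every sequence $S'$ of models in $M$, it has a closed set $Z$ with $w(Z)\le c_\Sigma(S')$ and $\mathcal A(Z,R)\supseteq\mathcal A(S',R)$.

**Admissible costs.** Streeter assumes that $c(m,S)\le c(m,\emptyset)$. He also assumes that for every sequence $S'$ in $M$, some set $M^*\subseteq M$ answers everything $S'$ does and has $\sum_{m\in M^*}c(m,\emptyset)\le c_\Sigma(S')$.

Such a cost function is 1-admissible: use one isolated node of weight $c(m,S)$ for each $m\in P$. With an exact selector, Algorithm 1 then picks the accurate model of least price, so it coincides with his GreedyCascade. Moreover, $P_i$ contains his set $M_i^{\rm accurate}$ of models that pass the accuracy test in iteration $i$.

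**Graph costs.** Streeter also represents sharing by a directed *reuse graph* with nonnegative edge lengths. Its vertices are the models and a source $v_\emptyset$ that reaches them all, and

$$c(m,S)=\min_{v\in S\cup\{v_\emptyset\}}\operatorname{dist}(v,m).\tag{1}$$

An intermediate computation can be represented by a model that always abstains. Edges that do not affect distances may be omitted. We call the reuse graph a forest if it consists of a forest directed away from its roots, together with edges from $v_\emptyset$ to those roots.

The *unfolding* of an acyclic reuse graph has one node for each nonempty path from $v_\emptyset$, labeled by its endpoint. Removing the last edge of a path gives its parent. A forest is its own unfolding. If there are $N$ models and the graph has *depth* $k$, meaning that paths have at most $k$ edges, then the unfolding has height at most $k$ and at most $kN^k$ nodes.

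**Lemma 1.** *If the unfolding has rank at most $k$, then the cost function (1) is $k$-admissible with respect to every $M$. The forest generator is independent of $M$ and runs in time polynomial in the size of the unfolding.*

*Proof.* To form $f(P,S)$, keep the nodes with labels in $P$ and attach each to its nearest kept ancestor. Its weight is the length of its path, minus the length of its new parent's path if it has a parent. Once the parent's label has been evaluated, the node's label costs at most this weight. Thus $f$ is a forest generator.

Retain the original levels. The same-level descendants of a node lie on one path, so at most one becomes its child. Hence the rank is at most $k$.

Given $S'=m_{1:r}$, we grow a closed set $Z$ whose labels include $m_1,\dots,m_j$ after step $j$. The path defining $c(m_j,m_{1:j-1})$ starts at $v_\emptyset$ or at the label of some $z\in Z$. In the latter case, prepend the path $z$. By acyclicity, the result is a node of the unfolding, and its label is $m_j$. Add it and its ancestors in $f(P,S)$ to $Z$. The weights telescope, so $w(Z)$ grows by at most $c(m_j,m_{1:j-1})$. ∎

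### 3.4 Bundle selectors

Let $F_v$ be the tree consisting of $v$ and its descendants. Our first selector runs the following procedure at every root and keeps a result of least price.

> **Algorithm 2: NestedGreedy$(v,X)$**
>
> For each nonempty prefix $Q$ of the spine of $v$:
>
> 1. Set $B=Q$ and record $B$. Let $C$ be the set of children of nodes in $Q$ that are off the spine.
> 2. Set $X'=X\setminus\mathcal A(B,X)$. If no $F_u$ with $u\in C$ answers anything in $X'$, move to the next prefix.
> 3. Among the sets NestedGreedy$(u,X')$, $u\in C$, choose one of least price on $X'$. Add it to $B$, record $B$, and go to step 2.
>
> Return a recorded set of least price on $X$.

On a forest with $N$ nodes and rank $k$, the recursion has depth at most $k$ and uses $(Nn)^{O(k)}$ operations. Lemma 3 gives a second selector that runs in polynomial time for all ranks, at an arbitrarily small loss in quality.

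### 3.5 Theoretical results

We first analyze the selectors, then bound the cost of the cascade, and finally prove lower bounds. We repeatedly use the following averaging fact: if several sets have total weight at most $W$ and together answer at least $q>0$ examples, one of them has price at most $W/q$.

**Lemma 2.** *NestedGreedy has quality $\rho_k$ on forests of rank at most $k$.*

*Proof.* We prove this for $F_v$ by induction on the level $k$ of $v$. If $k=1$, the tree is a path and every bundle is recorded.

Let $k>1$ and $\rho=\rho_{k-1}$. Since the sequence $\rho_j$ decreases, all recursive calls have quality $\rho$. Fix a bundle $B^*$ of $F_v$ answering $q>0$ examples of $X$. Let $Q$ be its intersection with the spine, and let $W=w(B^*)-w(Q)$.

Consider the sets $B_0=Q,B_1,\dots$ recorded for this prefix. Put $a_j=|\mathcal A(B_j,X)|$. Let $b_j$ be the weight of the $j$th set added, and let $s_j=b_1+\dots+b_j$. The returned price $p$ satisfies

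$$p\,a_j\le w(Q)+s_j\qquad\text{for all }j.\tag{2}$$

Whenever $a_{j-1}<q$, the components of $B^*\setminus Q$ together answer at least $q-a_{j-1}$ examples missed by $B_{j-1}$. So the loop continues, and averaging gives

$$\rho\, b_j\,(q-a_{j-1})\le W(a_j-a_{j-1}).\tag{3}$$

Let $J$ be the first index with $a_J\ge q$. If $s_J\le W$, then (2) gives $pq\le w(B^*)$ and we are done. By (3), this includes the case $W=0$.

Otherwise, write $W=s_{j-1}+\theta b_j$ with $1\le j\le J$ and $\theta\in[0,1)$. Let $\bar a=a_{j-1}+\theta(a_j-a_{j-1})$. A convex combination of two instances of (2) gives $p\bar a\le w(B^*)$. By (3) and $1-y\le e^{-y}$,

$$q-a_h\le(q-a_{h-1})e^{-\rho b_h/W}\quad(h<j),\qquad q-\bar a\le(q-a_{j-1})e^{-\rho\theta b_j/W}.$$

Chaining these inequalities yields $\bar a\ge(1-e^{-\rho})q=\rho_kq$. Hence $\rho_kp\le w(B^*)/q$. ∎

**Lemma 3.** *For every fixed rational $\epsilon>0$, there is a deterministic selector with quality $\rho_k/(1+\epsilon)^2$ on forests of rank $k$. Its running time is polynomial, with exponent independent of $k$.*

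*Proof.* We first obtain quality $\rho_k$ for height at most $k$, and then reduce rank to height.

*Bounded height.* Treat separately each tree that answers something in $X$, and let $r$ be its root. Introduce variables $z_u\ge0$ for its nodes, and $y_{x,u}\ge0$ whenever $u$ answers $x\in X$. Write $Y_{x,u}=\sum_{v\in F_u}y_{x,v}$. Solve the linear program

$$\min\sum_u w_uz_u\quad\text{subject to}\quad z_u\le z_{\operatorname{parent}(u)},\qquad Y_{x,u}\le z_u,\qquad \sum_xY_{x,r}=1 .$$

A bundle answering $q>0$ examples gives a feasible solution: put $z_u=1/q$ on its nodes, and assign each answered example with value $1/q$ to one of its nodes that answers it. The optimum is therefore at most the minimum price $p^*$.

Rescale an optimal solution so that $z_r=1$, and discard nodes with $z_u=0$. Following Garg, Konjevod and Ravi (2000), include the root, and independently include each child $v$ of an included node $u$ with probability $z_v/z_u$. The expected weight is $\sum_uw_uz_u$.

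We claim that if $F_u$ has height at most $h$, then, given that $u$ is included, the included part of $F_u$ answers $x$ with probability at least $\rho_h\sigma$, where $\sigma=Y_{x,u}/z_u\le1$. This is immediate if $u$ answers $x$ or $h=1$. Otherwise, induction bounds the failure probability by

$$\prod_{v\text{ child of }u}\left(1-\rho_{h-1}\frac{Y_{x,v}}{z_u}\right)\le e^{-\rho_{h-1}\sigma}\le1-\rho_h\sigma .$$

The last step uses convexity in $\sigma\in[0,1]$. Thus expected weight divided by the expected number of answers is at most $p^*/\rho_k$.

Now fix the independent coins one at a time. By averaging, one outcome of each coin keeps the denominator positive and does not increase this ratio. The conditional expectations can be computed bottom-up in polynomial time. We obtain a bundle of price at most $p^*/\rho_k$.

*From rank to height.* Let $\gamma=1+\epsilon$, and fix a positive integer $L$ with $1/(1-\gamma^{-L})\le\gamma$. We recursively replace $F_v$ by a forest $F'_v$. For $u$ on the spine of $v$, let $D(u)$ be the weight of the spine prefix ending at $u$. Define *windows*

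$$W_j=\{u:\gamma^{j-L}<D(u)\le\gamma^j\}\quad(j\in\mathbb Z),\qquad W_{-\infty}=\{u:D(u)=0\}.$$

Each nonempty window $W_j$ becomes a root of $F'_v$ with weight $\gamma^j$, where $\gamma^{-\infty}=0$. It answers everything its members answer. Below it, attach a copy of $F'_{u'}$ for every off-spine child $u'$ of one of its members.

The height is at most $k$. Each spine node lies in at most $L$ windows, so by induction the size is at most $L^k|F_v|$. This is polynomial because $k\le1+\log_2N$.

Given a bundle of $F'_v$, replace each of its windows by the spine prefix ending at that window's last member. The union is a bundle of $F_v$ with no greater weight and no fewer answers.

Conversely, let $B$ be a bundle of $F_v$ whose spine prefix has weight $D$. Select $W_{-\infty}$. If $D>0$, also select $W_j,W_{j-L},W_{j-2L},\dots$, where $\gamma^{j-1}<D\le\gamma^j$. Ignore empty windows. The selected windows are disjoint and cover the prefix. Their total weight is at most $\gamma^2D$, by the choice of $L$.

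Recurse on each off-spine component of $B$, below the selected window that contains the parent of its root. Each node of $B$ is charged for only one spine. We obtain a closed set of weight at most $\gamma^2w(B)$ that answers everything $B$ does.

By averaging, the minimum price grows by a factor of at most $\gamma^2$. Apply the bounded-height selector to the new forest and map its answer back. ∎

We can now state the main theorem. As in Streeter's theorem, the comparison is with cascades of models that the accuracy tests do not exclude.

**Theorem 1.** *Let $S_G$ be the cascade returned by Algorithm 1. Let $M\subseteq P_i$ for all $i$, and let $c$ be $k$-admissible with respect to $M$ via $f$. If the selector has quality $\rho$ on forests of rank at most $k$, then every cascade $S^*$ of models in $M$ that answers all of $R$ satisfies*

$$\mathrm T(S_G)\le\frac{\lambda_n}{\rho}\,\mathrm T(S^*).$$

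*In particular, NestedGreedy gives the ratio $\lambda_n/\rho_k<4/\rho_k$.*

*Proof.* Sort the values $\tau(x,S^*)$ as $t_1\ge\dots\ge t_n$. Put $n_i=|R_i|$ and $p_i=w(B_i)/(n_i-n_{i+1})$, and abbreviate $\lambda=\lambda_n\in(1,4)$.

**Claim 1.** For $1\le l\le n_i$, we have $\rho p_i\le t_l/(n_i-l+1)$.

*Proof of claim 1.* The longest prefix of $S^*$ with $c_\Sigma\le t_l$ misses at most $l-1$ examples. By $k$-admissibility, the forest from which $B_i$ was selected has a closed set of weight at most $t_l$ answering at least $n_i-l+1$ examples of $R_i$. By averaging, one of its bundles has price at most $t_l/(n_i-l+1)$. The selector's quality gives the claim.

**Claim 2.** Define

$$\psi(z)=\frac{1-z}{1/\lambda-z(1-z)},\qquad u(z)=\lambda\exp\left(\int_{1/\lambda}^z\psi\right).$$

Then $u$ is increasing on $[1/\lambda,1]$ and $u(1)\ge n$.

*Proof of claim 2.* The denominator of $\psi$ equals $(z-\frac12)^2+b^2$, where $b=\pi/(2\ln n+6)$. So $\psi>0$ on $[0,1)$. By the symmetry $z\leftrightarrow1-z$,

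$$\int_0^1\psi=\frac12\int_0^1\frac{dz}{(z-\frac12)^2+b^2}=\frac{\pi/2-\arctan 2b}{b}\ge\ln n+1 .$$

Also, $(1-z)(1-(\lambda-1)z)\le1-\lambda z(1-z)$. Therefore

$$\int_0^{1/\lambda}\psi\le\int_0^{1/\lambda}\frac{\lambda\,dz}{1-(\lambda-1)z}=\frac{\lambda\ln\lambda}{\lambda-1}\le\ln\lambda+1 .$$

Subtracting gives $\ln u(1)\ge\ln n$.

**Claim 3.** $\rho\,\mathrm T(S_G)\le\lambda\,\mathrm T(S^*)$.

*Proof of claim 3.* Let $t(y)=t_{\lceil y\rceil}$, and let $\Phi(s)=\rho n_ip_i$ for $s\in(n_{i+1},n_i]$. Then

$$\mathrm T(S^*)=\int_0^nt,\qquad \rho\,\mathrm T(S_G)\le\rho\sum_in_iw(B_i)=\int_0^n\Phi .$$

Apply claim 1 with $l=1$ and with $l=\lceil zs\rceil$, noting that $\lceil zs\rceil-1\le zn_i$. This gives

$$\Phi(s)\le t_1,\qquad \Phi(s)\le\frac{t(zs)}{1-z}\quad(0<z<1).\tag{4}$$

If $n\le\lambda$, the first bound suffices. Otherwise, claim 2 provides $z_1\le1$ with $u(z_1)=n$. Put $y(z)=z\,u(z)$, so that $y(1/\lambda)=1$ and $y(z_1)\le n$. For $z<1$,

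$$y'=u\,(1+z\psi)=\frac{u/\lambda}{1/\lambda-z(1-z)}=\frac{u'}{\lambda(1-z)} .$$

Use the first bound in (4) on $(0,\lambda]$. On the rest, substitute $s=u(z)$ and use the second:

$$\int_0^n\Phi\le\lambda t_1+\int_{1/\lambda}^{z_1}\frac{t(y(z))}{1-z}\,u'(z)\,dz=\lambda t_1+\lambda\int_1^{y(z_1)}t\le\lambda\int_0^nt .\qquad∎$$

Combining Theorem 1 with Lemmas 1–3 gives the following.

**Corollary 1.** *For a fixed pool with costs of the form (1), the following ratios are achievable in deterministic polynomial time:*

1. *$\lambda_n/\rho_k$ for fixed $k$, on forests of rank $k$ and acyclic graphs of depth $k$;*
2. *$(1+\epsilon)\lambda_n/\rho_k$ for fixed $\epsilon>0$, on all forests, where $k$ is the rank.*

*The comparison is with the best cascade of models never deleted in step 4. If the accuracy constraint always holds, this is the unrestricted optimum.*

For the matching lower bound, let $\varphi(s)=1-e^{-s}$. We use this extension of a theorem of Feige (1998).

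**Fact** (Ezra, Feldman and Schlesinger, 2023, Proposition 3.2). *Fix $C>1$ and $0<\delta<1/e$. Given a finite set $U$, subsets $U_1,\dots,U_m$ and an integer $K$, it is NP-hard to distinguish the following cases.*

- *YES: some $K$ of the subsets cover $U$.*
- *NO: for every $s\le C$, any $sK$ of the subsets cover at most a fraction $\varphi(s)+\delta$ of $U$.*

We take $C=\ln(1/\delta)$, so that the NO bound holds for all $s$.

**Theorem 2.** *For every $k\ge1$ and $\epsilon>0$, it is NP-hard to approximate the minimum cost of a cascade within a factor $4/\rho_k-\epsilon$. This holds even if the reuse graph is a forest of height $k$ and the accuracy constraint always holds.*

*Proof.* Fix an instance from the Fact. Call a weighted tree, with its own set of examples, a *$\beta$-gadget* if:

- in the YES case, some closed set of weight 1 answers every example;
- in the NO case, every closed set $Z$ answers at most a fraction $\beta w(Z)$ of the examples.

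Given a tree $H$ with examples $X$, define a forest $H^\times$ with examples $U\times X$. It has one copy $H_j$ of $H$ for each subset $U_j$, with all weights divided by $K$. The copy of $v$ in $H_j$ answers $(u,x)$ exactly when $u\in U_j$ and $v$ answers $x$.

**Claim 1.** Let $H$ be a $\beta$-gadget. In the YES case, a closed set of weight 1 in $H^\times$ answers every example. In the NO case, every closed set $Z$ in $H^\times$ answers at most a fraction $\varphi(\beta w(Z))+\delta$.

*Proof of claim 1.* In the YES case, take the gadget's solution in the $K$ copies corresponding to a cover.

In the NO case, let $J(x)$ be the set of $j$ for which $Z\cap H_j$, viewed as a subset of $H$, answers $x$. For uniformly random $x\in X$,

$$\mathbb E|J(x)|\le\sum_j\beta K\,w(Z\cap H_j)=\beta K\,w(Z).$$

The pair $(u,x)$ is answered exactly when $u\in\bigcup_{j\in J(x)}U_j$. So the fraction answered is at most $\mathbb E\,\varphi(|J(x)|/K)+\delta$. The claim follows because $\varphi$ is increasing and concave.

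**Claim 2.** Fix $k$ and $\beta>\rho_k$. For all sufficiently small $\delta$, a $\beta$-gadget of height $k$ can be built in polynomial time.

*Proof of claim 2.* For $k=1$, use one node of weight 1 that answers a single example.

For $k>1$, choose $\alpha>\rho_{k-1}$ with $\varphi(\alpha)<\beta$, and let $H$ be an $\alpha$-gadget of height $k-1$. Put $\theta_0=1-\alpha/(e^\alpha-1)\in(0,1)$. The tangent line at $s=1$ gives

$$\varphi(\alpha s)\le\varphi(\alpha)\bigl(\theta_0+(1-\theta_0)s\bigr).$$

Choose a rational $\theta$ close enough to $\theta_0$ that $\varphi(\alpha)\theta_0<\beta\theta$ and $\varphi(\alpha)(1-\theta_0)<\beta(1-\theta)$. For small enough $\delta$,

$$\varphi(\alpha s)+\delta\le\beta\bigl(\theta+(1-\theta)s\bigr)\qquad\text{for all }s\ge0.\tag{5}$$

Multiply the weights of $H^\times$ by $1-\theta$, and place its trees below a new root of weight $\theta$ that answers nothing. A nonempty closed set now has weight $\theta+(1-\theta)s$, where $s$ is the original weight of its part in $H^\times$. By claim 1 and (5), this tree is a $\beta$-gadget.

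*The reduction.* Fix $\beta>\rho_k$ and an integer $D$. Choose $\delta\le1/D$ small enough for claim 2, and let $H$ be the resulting gadget. Take $D$ copies of $H^\times$ on disjoint sets of examples, and repeat each example of copy $i$ exactly $(D!/i)^2$ times. Normalize the objective so that copy $i$ has total mass $1/i^2$.

Make every node a model, and let its weight be the length of its incoming edge in the reuse graph. This forest has height $k$ and polynomial size.

In the YES case, evaluate the solutions for copies $1,\dots,D$ in turn. The cost is at most $\sum_i i/i^2\le1+\ln D$.

In the NO case, fix a cascade $S$ that answers every example, and let $\mu(t)$ be the mass of examples with $\tau(x,S)>t$. The longest prefix with $c_\Sigma\le t$, together with all ancestors of its models, is a closed set. By (1), each stage pays for all the nodes it adds to this set, so its weight is at most $t$. Let $s_i$ be $\beta$ times its weight in copy $i$. By claim 1,

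$$\mu(t)\ge\sum_{i=1}^D\frac{e^{-s_i}}{i^2}-2\delta,\qquad\sum_is_i\le\beta t .$$

Suppose $2(r-1)<\beta t\le2r$ for an integer $1\le r\le D$. From $e^y\ge1+y$,

$$\frac{e^{-s_i}}{i^2}\ge\frac{1+2\ln(r/i)-s_i}{r^2}\quad(i\le r),\qquad \frac{e^{-s_i}}{i^2}\ge\frac1{i^2}-\frac{s_i}{r^2}\quad(i>r).$$

Comparison with integrals gives $\sum_{i\le r}\ln(r/i)\ge r-1-\ln r$ and $\sum_{r<i\le D}i^{-2}\ge1/r-1/r^2-1/D$. Hence

$$\mu(t)\ge\frac2r-\frac{3+2\ln r}{r^2}-\frac3D .$$

Each $r$ accounts for an interval of length $2/\beta$. The cost of $S$ is therefore

$$\int_0^\infty\mu(t)\,dt\ge\frac{4\ln D-O(1)}{\beta}.$$

Taking $\beta$ close to $\rho_k$ and $D$ large makes the ratio between the two cases exceed $4/\rho_k-\epsilon$. ∎

Finally, we show that the dependence on $n$ in Theorem 1 is sharp for the original algorithm. Write $\mathsf{GREEDY}$ for its cost and $\mathsf{OPT}$ for the minimum cost.

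**Theorem 3.** *With no sharing and an accuracy constraint that always holds, the worst-case value of $\mathsf{GREEDY}/\mathsf{OPT}$ on at most $n$ examples is*

$$4-\frac{4\pi^2}{\ln^2n}+O\!\left(\frac{\ln\ln n}{\ln^3n}\right).$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, let $n$ be large and put

$$L=\lfloor\ln n-18\ln\ln n\rfloor,\qquad\eta=L^{-4}.$$

Let $h(u)=\sin(\pi u/L)$ on $[0,L]$, and let $h=0$ elsewhere. For $u\in\{\eta,2\eta,\dots,L-\eta\}$, set

$$\mu_u=\lceil L^{12}e^{L-u}h(u)\rceil,\qquad s_u=(\eta L^{-12}e^{u-L})^2,\qquad z_u=\mu_u\sqrt{s_u}.$$

At these points $h(u)\ge2L^{-5}$. Hence $\mu_u\ge L^7$ and $z_u=\eta h(u)(1+O(L^{-7}))$.

Create a group of $\mu_u$ examples for each $u$, at most $2L^{17}e^L\le n$ examples in all. One model of cost $s_u\mu_u$ answers exactly this group. The $r$th example of the group also has a private model of cost $s_u\mu_u/r$.

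When examples $1,\dots,r$ of a group remain, its group model ties in price with its cheapest remaining private model. So the greedy algorithm can choose only private models, in increasing order of cost. An arbitrarily small reduction in their costs forces this choice.

Using the group models in increasing order of $u$ gives

$$2\,\mathsf{OPT}\le\sum_{u,v}z_uz_ve^{-|u-v|}+\sum_uz_u^2.\tag{6}$$

Let $g_u(t)=\min(1,s_u/t)$. The number of private models of cost at least $t$ is $G(t)=\sum_u\lfloor\mu_ug_u(t)\rfloor$. Each unordered pair of examples, including an example paired with itself, contributes its smaller private cost to $\mathsf{GREEDY}$. Thus $2\,\mathsf{GREEDY}\ge\|G\|^2$, where the norm is that of $L^2(0,\infty)$.

For $u\le v$, direct integration gives $\langle g_u,g_v\rangle=s_u(2+\ln(s_v/s_u))$. Therefore

$$\Bigl\|\sum_u\mu_ug_u\Bigr\|^2=\sum_{u,v}z_uz_v(2+2|u-v|)e^{-|u-v|}.\tag{7}$$

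The floors change the norm by at most

$$\sum_u\mu_u\|\min(g_u,L^{-7})\|=\sqrt2\,L^{-7/2}\sum_uz_u=O(L^{-5/2}).\tag{8}$$

Up to factors $1+O(L^{-7})$, the double sums in (6) and (7) are Riemann sums of $O(1)$-Lipschitz functions on $[0,L]^2$. They differ from the corresponding integrals by $O(\eta L^2)=O(L^{-2})$. Also, $\sum_uz_u^2=O(L^{-3})$.

To evaluate the integrals, note that for $|x|\le L$,

$$\int h(u)h(u+x)\,du=\frac{L-|x|}2\cos\frac{\pi x}L+\frac L{2\pi}\sin\frac{\pi|x|}L=\frac L2\left(1-\frac{\pi^2x^2}{2L^2}+O\!\left(\frac{|x|^3}{L^3}\right)\right).$$

The last expression is also valid for $|x|>L$, where the integral is zero. The kernel $e^{-|x|}$ has integral 2 and second moment 4. The kernel $(2+2|x|)e^{-|x|}$ has integral 8 and second moment 32. Substituting into (6)–(8),

$$2\,\mathsf{OPT}\le L\left(1-\frac{\pi^2}{L^2}+O(L^{-3})\right),\qquad 2\,\mathsf{GREEDY}\ge4L\left(1-\frac{2\pi^2}{L^2}-O(L^{-3})\right).$$

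The ratio is at least $4-4\pi^2/L^2-O(L^{-3})$, and $L=\ln n-O(\ln\ln n)$. ∎

## 4 Related work

The closest work is Streeter (2018), from which we take the cascade problem, the accuracy conditions and the reuse graph. Its factor 4 and matching hardness descend from min-sum set cover (Feige, Lovász and Tetali, 2004) and its version with costs (Munagala et al., 2005). Theorem 1 refines the histogram argument of Feige et al. by letting the comparison quantile vary, where they fix it at one half. The masses $1/i^2$ in Theorem 2 are also theirs. More recently, Shankar et al. (2026) gave an NP-hardness result and a greedy procedure for a related cascade problem.

Happach, Hellerstein and Lidbetter (2020) showed for a broad class of ordering problems that an $\alpha$-approximation for the densest set yields a $4\alpha$-approximation. Algorithm 1 follows this scheme. Combined with earlier Steiner tree and coverage methods, their result already gives ratio $O(k)$ for forests of height $k$, and $4e/(e-1)$ for height 2, in the absence of accuracy constraints. Szyfelbein and Dereniowski (2026) give logarithmic bicriteria guarantees for min-sum covering with out-forest precedence constraints. Im, Nagarajan and van der Zwaan (2011) give polylogarithmic guarantees in metrics. To our knowledge, the exact threshold was not known for any $k\ge2$.

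Our selectors build on established techniques. NestedGreedy adapts the recursive greedy method of Charikar et al. (1999). The bound $1-e^{-\rho}$ for approximate greedy steps appears in Hochbaum and Pathria (1998), and the analysis with costs in Khuller, Moss and Naor (1999). Lemma 3 uses the relaxation and rounding of Garg, Konjevod and Ravi (2000). Height reduction for trees was used by Chekuri, Even and Kortsarz (2006); ours is designed to lose only a factor arbitrarily close to 1.

Recursive composition of hard instances appears in Halperin and Krauthgamer (2003) and, for multilevel facility location, in Krishnaswamy and Sviridenko (2012). In Theorem 2, choosing the weights by a tangent line makes the composition match the algorithm at every level.

Theorem 3 is a min-sum counterpart of Slavík's (1997) sharp analysis of greedy set cover. We know of no earlier determination of this second-order term. Its test function is the one familiar from Hardy's inequality on a bounded range.

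## 5 Conclusions

For every fixed $k$, the approximation threshold for cascades with reuse forests of rank $k$, or reuse graphs of depth $k$, is $4/\rho_k$ unless P = NP. Streeter's constant is the first term of this sequence, and his algorithm has a strictly smaller guarantee on every finite validation set.

Two limitations remain. Like the original theorem, ours compares only with models that survive the accuracy tests, and not with every cascade that is accurate overall. It also gives no efficient algorithm for general reuse graphs of unbounded depth, or for ensembles that reuse several computations at once.

## References

- M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha and M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms*, 1999.
- C. Chekuri, G. Even and G. Kortsarz. A greedy approximation algorithm for the group Steiner problem. *Discrete Applied Mathematics*, 2006.
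- T. Ezra, M. Feldman and M. Schlesinger. On the (in)approximability of combinatorial contracts. arXiv:2311.18425, 2023.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.
- E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
- F. Happach, L. Hellerstein and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954, 2020.
- D. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum k-coverage. *Naval Research Logistics*, 1998.
- S. Im, V. Nagarajan and R. van der Zwaan. Minimum latency submodular cover. arXiv:1110.2207, 2011.
- S. Khuller, A. Moss and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 1999.
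- R. Krishnaswamy and M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. *SODA*, 2012.
- K. Munagala, S. Babu, R. Motwani and J. Widom. The pipelined set cover problem. *ICDT*, 2005.
- S. Shankar, S. Zeighami and A. Parameswaran. Task cascades for efficient unstructured data processing. arXiv:2601.05536, 2026.
- P. Slavík. A tight analysis of the greedy algorithm for set cover. *J. Algorithms*, 1997.
- M. Streeter. Approximation algorithms for cascading prediction models. arXiv:1802.07697, 2018.
- M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.
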